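# The Face Dimension of Least-Squares Fits in Deep ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of a ReLU network on a sample form a piecewise smooth set, whose pieces meet along faces where some pre-activations vanish. The local dimension studied by Bona-Pellissier, Malgouyres and Bachoc describes the pieces. We ask for the dimension of the face on which the least-squares fit lies.

We consider a fixed architecture of any depth, Gaussian label noise, and the best fit near a nondegenerate local minimizer of the population risk. We prove that the face dimension converges in law as the sample grows, and we identify the limit. Lower-dimensional faces keep a positive probability. For a well-specified model, the mean face dimension is at most $\operatorname{tr}(G(G+K)^{-1})$, the degrees of freedom of a ridge regression with an explicit penalty $K$ proportional to the noise level. We also prove a reverse inequality and find the order of every probability at small and at large noise.

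For shallow networks, the expected number of neurons whose hyperplane does not pass through $N_0$ training inputs is bounded in terms of the variation norm and the noise, independently of the width.

## 1 Introduction

Section 1.1 gives the motivation and Section 1.2 states the question. The results are listed in Section 1.3 and compared with earlier work in Section 1.4.

### 1.1 On the Importance of Negligible Sets for Neural Networks

The predictions $f_\theta(X)$ of a ReLU network on a sample $X$ are differentiable in $\theta$ outside a closed null set. Bona-Pellissier et al. (2024) cover almost all of the parameter space by finitely many open sets on which the *local dimension* $\operatorname{rank}(\mathbf Df_\theta(X))$ is constant. They interpret it as a regularity criterion imposed by the geometry of the network. Their statements on critical points and on flatness concern parameters in these open sets.

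A minimizer is not a generic parameter, however. Those authors point out that one null set, that of the rank-deficient parameters, could contain a large share of the minimizers. We study the other part of the exceptional set, where a pre-activation vanishes on an example and the loss has a corner.

One might expect corners to disappear for a large sample size $n$, since each has relative weight $1/n$. But their spacing is also of order $1/n$, and the two effects balance.

### 1.2 Faces of the Image Set

Give each pair (example, hidden neuron) the sign of its pre-activation, in $\{-,0,+\}$. The parameters with given signs form a *face*. Let $J(\theta)$ be the number of zero signs. In our setting, where the local dimension is $p$, the face of $\theta$ is mapped onto a submanifold of the image set $\{f_\theta(X)\mid\theta\text{ varies}\}$ of dimension $p-J(\theta)$. We call this number the *face dimension*.

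> What is the face dimension of the least-squares fit?

**Analogy with $\ell^1$ regularization.** Bona-Pellissier et al. compare the image set with the polytope onto which the constrained lasso projects the labels. That polytope has the same dimension near each of its points. Sparsity is measured by the dimension of the face that receives the projection. Our question is the counterpart, for networks, of asking how sparse the lasso solution is.

### 1.3 Main Contributions and Organization of the Paper

- In Theorem 1 (Section 3), we obtain the limit law of the face dimension at any depth. The model may be misspecified.
- In Theorem 2 (Section 4.1), we bound this law from both sides by explicit matrix expressions. Corollary 3 gives the ridge formula. Corollary 4 shows that each hidden neuron contributes a factor to an upper bound on the probability of a differentiable fit.
- In Theorem 5 (Section 4.2), we show that our comparison law is asymptotically exact at small noise and has the correct exponents at large noise.
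- In Theorem 6 (Section 5), we show that the hyperplanes of a wide shallow network pass through training inputs, although the objective has no penalty.

The proofs are given in Appendices A to C.

### 1.4 Related Works

The local dimension, or batch functional dimension, is studied by Grigsby et al. (2023, 2025) and Bona-Pellissier et al. (2024). For convex polyhedra, the dimension of the face receiving a Gaussian projection is a classical object (Tibshirani and Taylor, 2012; Amelunxen et al., 2014). That theory does not apply to our nonconvex image set.

Several results place the kinks of a ReLU network at data points. Laurent and von Brecht (2018) show that, for the hinge loss, local minima that are not flat are nondifferentiable. Ergen and Pilanci (2021) treat minimum-norm and penalized problems. Williams et al. (2019) show that samples can attract the knots of a univariate network.

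In broken-line regression, Hudson (1966) distinguishes joins at and between observations. Feder (1975) shows that the corners of the loss do not affect the usual normal theory. To our knowledge, the limit probability that the least-squares fit lies on a corner has not been determined, even for one knot.

Kac–Rice formulas have been applied to smooth empirical risks (Maillard et al., 2020; Montanari and Saeed, 2026). The closest work in method is that of Wang et al. (2026), who apply them to the active equations of a nonsmooth empirical risk to show that a benign population landscape need not transfer to the sample. Duersch et al. (2024) model ReLU losses by randomly placed gradient jumps. Our subject is the *best* minimizer, whose law is not determined by a count of local minima.

Two ideas in the proofs come from elsewhere. We use the monotonicity theorem of Borcea et al. (2009) for determinantal measures. We also obtain persistence probabilities from the fact that the location of an extremum has total probability one, as do Molchan (1999) and Dembo et al. (2013) in one dimension. For one knot, the exponent in Theorem 5 corresponds to the exponent $1/4$ of Sinai (1992).

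## 2 ReLU Networks and Notations

Section 2.1 describes the networks, Section 2.2 the learning problem, and Section 2.3 the matrices that appear in the results.

### 2.1 ReLU Network Prediction

We consider a fully-connected network with biases, widths $(N_0,\dots,N_{L-1},1)$, activation $\sigma(t)=\max(t,0)$ and linear output. We write $d=N_0$. The set of hidden neurons is $\mathcal H$, the number of parameters is $W$, and the pre-activation of $v\in\mathcal H$ is $z_v(x,\theta)$.

For $\delta\in\{0,1\}^{\mathcal H}$, replacing each $\sigma(z_v)$ by $\delta_vz_v$ gives polynomials $f^\delta$ and $z_v^\delta$, which are affine in $x$. The gates $\delta$ are *compatible* with $(x,\theta)$ if $\delta_v=1$ when $z_v>0$ and $\delta_v=0$ when $z_v<0$. In that case $f^\delta=f$ and $z^\delta_v=z_v$ at $(x,\theta)$.

Derivatives are computed with the gates frozen at their *default* values $\mathbf 1\{z_v>0\}$. We denote by $\gamma_v$ the derivative of the prediction with respect to the output of neuron $v$.

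### 2.2 The Learning Problem

The inputs $x_1,\dots,x_n$ are independent with law $\mu$, which has a continuous density $\rho$ and a compact support $S$. The labels are
$$y_i=f^*(x_i)+\tau\xi_i,$$
where $f^*$ is continuous, $\tau>0$, and the $\xi_i$ are independent standard Gaussians, independent of the inputs. We set
$$\mathcal L(\theta)=\tfrac12\sum_i(f_\theta(x_i)-y_i)^2,\qquad g_\theta=f_\theta-f^*,\qquad \mathcal R(\theta)=\tfrac12\mathbb E\,g_\theta(x)^2 .$$

We fix a parameter $\theta^*$ and a *slice*, that is, an affine subspace through $\theta^*$, of dimension $p$. The symbol $\nabla$ denotes the gradient in orthonormal coordinates of the slice, and $\nu_v=\nabla z_v$. The open ball of the slice with center $\theta^*$ and radius $\varepsilon$ is $\mathcal B$. Faces are taken inside $\mathcal B$.

The main example is the *standard slice*, obtained by freezing one nonzero incoming weight of each hidden neuron. Every parameter near $\theta^*$ is a positive rescaling of a point of this slice. Rescaling changes neither predictions nor signs, so nothing is lost, and $p=W-|\mathcal H|$. Smaller slices correspond to training only some of the parameters.

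### 2.3 Walls and Curvature Matrices

The *wall* of $v$ is the set of inputs where $z_v(x,\theta^*)=0$. We assume that walls are transversal.

**(A1)** For every $x\in S$ and every $\delta$ compatible with $(x,\theta^*)$, the vectors $\nabla_xz_v^\delta$, for the neurons $v$ with $z_v(x,\theta^*)=0$, are linearly independent.

This holds for almost every $\theta^*$ (compare Masden, 2022). Indeed, for fixed weights, the map $(z_v^\delta)_{v\in I}$ is affine in $x$ and the biases, and is onto in the biases. If it is not onto in $x$, it has no zero for almost all biases.

Let $\omega^v$ be the measure with density $\rho/|\nabla_xz_v|$ with respect to surface measure, on the part of the wall of $v$ that lies on no other wall. An example on this wall creates a corner of $\mathcal L$, with normal and slope jump
$$\nu=\nu_v(x,\theta^*),\qquad c=\gamma_v(x,\theta^*)\,(g_{\theta^*}(x)-\tau\xi).$$
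Let $\eta$ be the image of $\sum_v\omega^v\otimes\mathcal N(0,1)$ under $(\nu,c)$. With everything evaluated at $\theta^*$, define
$$G=\mathbb E[\nabla f\,\nabla f^T],\qquad A=G+\mathbb E[g\,\nabla^2f],$$
$$K=\int\sigma(c)\,\nu\nu^Td\eta,\qquad K_-=\int\sigma(-c)\,\nu\nu^Td\eta,\qquad H=A+K-K_- .$$
The matrix $A$ is the curvature of the smooth pieces of the loss. The matrices $K$ and $K_-$ are the curvatures carried by the convex and the concave corners. Lemma 8 shows that $H$ is the Hessian of $\mathcal R$.

**(A2)** We have $\mathbb E[g\,\nabla f]=0$ at $\theta^*$, and $G$, $A$, $H$ are positive definite.

The model is *well specified* if $f^*=f_{\theta^*}$. Then $A=H=G$, Assumption (A2) reduces to $G\succ0$, and
$$K=\frac{\tau}{\sqrt{2\pi}}\sum_v\int|\gamma_v|\,\nu_v\nu_v^T\,d\omega^v. \tag{1}$$
On the standard slice, $G\succ0$ says that the local dimension over the input distribution takes its largest possible value.

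## 3 The Limit Law of the Face Dimension

At scale $1/n$, the loss looks like a quadratic form with randomly placed corners. We first define this limit object. Let
$$\psi(s,a)=\sigma(s+a)-\sigma(s)-\mathbf 1\{s>0\}\,a .$$
This function is nonnegative, vanishes for $|s|>|a|$, and satisfies $\int\psi(s,a)\,ds=a^2/2$. Let $\Pi$ be a Poisson process with intensity $ds\otimes\eta$, and set
$$Q(u)=\tfrac12u^TAu+\sum_{(s,\nu,c)\in\Pi}c\,\psi(s,\nu\cdot u),\qquad u\in\mathbb R^p .$$
The sum is locally finite because $\nu$ is bounded.

A corner passing through the minimizer is described by $\zeta=(\nu,c,m)$, where $m$ is a Lagrange multiplier. Define
$$\kappa(d\zeta)=\mathbf 1\{0<m<c\}\,\eta(d\nu,dc)\,dm,\qquad \Psi_\zeta(u)=c\,\sigma(\nu\cdot u)-m\,\nu\cdot u .$$
Then $\int\nu\nu^Td\kappa=K$, and $\Psi_\zeta\ge0$ for $\kappa$-almost every $\zeta$. Finally, writing $\boldsymbol\nu$ for the matrix with columns $\nu_1,\dots,\nu_j$, let
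$$D(\boldsymbol\nu)=\det A\,\det(\boldsymbol\nu^TA^{-1}\boldsymbol\nu),\qquad q(\zeta_1,\dots,\zeta_j)=\mathbb P\Big(Q+\sum_{a\le j}\Psi_{\zeta_a}\ge0\text{ on }\mathbb R^p\Big).$$
Empty determinants equal $1$.

**Theorem 1.** *Assume (A1) and (A2). For every sufficiently small fixed $\varepsilon>0$, the following hold as $n\to\infty$.*

1. *With probability tending to $1$, $\mathcal L$ has a unique minimizer $\hat\theta$ on $\overline{\mathcal B}$. It lies in $\mathcal B$, and the image of its face is a smooth manifold of dimension $p-J(\hat\theta)$.*
2. *For $0\le j\le p$,*
$$\mathbb P(J(\hat\theta)=j)\longrightarrow\pi_j:=\frac1{j!\,\det H}\int D(\boldsymbol\nu)\,q(\zeta_1,\dots,\zeta_j)\,d\kappa^{\otimes j}, \tag{2}$$
*and $\sum_j\pi_j=1$.*

The proof is in Appendix A.

The radius $\varepsilon$ does not shrink with $n$. Hence the theorem applies to any global least-squares estimator that converges in probability to $\theta^*$ modulo the symmetries of the network.

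The event $J(\hat\theta)=0$ is exactly the event that $\hat\theta$ belongs to one of the open activation regions $\widetilde{\mathcal U}^X_j$ of Bona-Pellissier et al. (2024).

## 4 Geometry-Induced Regularization and Ridge Degrees of Freedom

We do not have a closed form for $q$. Section 4.1 gives bounds in which it no longer appears, and Section 4.2 examines their sharpness.

### 4.1 Regularization Statements

Let $J_\infty$ have law $\pi$. Let $\lambda_1,\dots,\lambda_p\geq0$ be the eigenvalues of $A^{-1}K$, and let $k=\operatorname{rank}K$. We write $e_j(M)$ for the $j$-th elementary symmetric function of the eigenvalues of $M$.

**Theorem 2.** *Assume (A1) and (A2). Let $Z$ be a sum of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$.*

1. *We have $\pi_j=0$ for $j>k$, and $\pi_j/\mathbb P(Z=j)$ is nondecreasing on $\{0,\dots,k\}$. In particular, $J_\infty$ stochastically dominates $Z$.*
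2. *For every $l$, $\ \mathbb E\binom{J_\infty}{l}\le e_l(H^{-1}K)$.*

The proof is in Appendix B.1. Taking means, and the probability of $0$, gives the following.

**Corollary 3.** *Under the same assumptions,*
$$p-\operatorname{tr}(H^{-1}K)\ \le\ \mathbb E[p-J_\infty]\ \le\ \operatorname{tr}\big(A(A+K)^{-1}\big),\qquad \pi_0\le\frac1{\det(I+A^{-1}K)} .$$

For a well-specified model, the upper bound is the number of degrees of freedom of a ridge regression with Gram matrix $G$ and penalty matrix $K$. By (1), the strength of the penalty is set by the noise. The number of lost dimensions then satisfies
$$\sum_i\frac{\lambda_i}{1+\lambda_i}\le\mathbb EJ_\infty\le\sum_i\lambda_i .$$
The two sides agree up to the factor $1+\max_i\lambda_i$, whatever the architecture.

In general, the two bounds on the mean differ only through $K_-=A+K-H$. They merge when the concave corners are negligible, for instance when $\gamma_vg\ge0$ on the walls and $\tau\to0$.

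**Corollary 4.** *Assume (A1) and (A2), with a well-specified model and the standard slice. Let $G_v$ be the diagonal block of $G$ for the free parameters entering the hidden neuron $v$. Let $K_v$ be the same block of the $v$-th term of (1). Then*
$$\pi_0\le\prod_{v\in\mathcal H}\det(I+G_v^{-1}K_v)^{-1}.$$

The proof is in Appendix B.2. The factor of $v$ is smaller than $1$ as soon as $\int|\gamma_v|\,d\omega^v>0$.

### 4.2 Dependence on the Noise Level

**Theorem 5.** *Assume (A1) and (A2) with a well-specified model, and let $0\le j\le k$.*

1. *As $\tau\to0$, $\ \pi_j/\mathbb P(Z=j)\to1$.*
2. *As $\tau\to\infty$, $\ \pi_j=\tau^{\,j-k+o(1)}$.*

The proof is in Appendix B.3.

At large noise, $\mathbb P(Z=j)$ has order $\tau^{j-k}$, so the comparison law has the right exponent for every $j$. The fit settles on faces of dimension $p-k$, and each further dimension costs a factor $\tau^{-1+o(1)}$ in probability.

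## 5 Effect of the Regularization in the Shallow Case

### 5.1 Theoretical Analysis

Consider the widths $(d,N_1,1)$ and a well-specified target
$$f^*(x)=a_0+\sum_{v=1}^{N_1}a_v\,\sigma(w_v\cdot x+b_v),\qquad |w_v|=1,\quad a_v\ne0 .$$
We remove the rescalings by letting each weight vector vary in $w_v+w_v^\perp$. Then $p=N_1(d+1)+1$.

Let $\tilde x_v\in\mathbb R^d$ consist of the coordinates of the projection of $x$ on $w_v^\perp$, followed by $1$. Set
$$M_v=\int\tilde x_v\tilde x_v^T\,d\omega^v,\qquad \chi_v=\operatorname{tr}\Big(M_v^{-1}\,\mathbb E\big[\mathbf 1\{z_v>0\}\,\tilde x_v\tilde x_v^T\big]\Big).$$
The number $\chi_v$ depends only on $\rho$ and on the half-space of $v$. It is bounded over any compact family of hyperplanes that meet $\{\rho>0\}$.

**Theorem 6.** *Assume (A1), and that every wall meets $\{\rho>0\}$. Then (A2) holds, $k=N_1d$, and*
$$N_1+1\ \le\ \mathbb E[p-J_\infty]\ \le\ N_1+1+\frac{\sqrt{2\pi}}{\tau}\sum_{v}|a_v|\,\chi_v . \tag{3}$$
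*The last term also bounds the limit superior of the expected number of fitted neurons whose hyperplane contains fewer than $d$ training inputs.*

The proof is in Appendix C.

The hyperplanes account for $N_1d$ of the local dimension. If the variation norm $\sum_v|a_v|$ and the $\chi_v$ are bounded, only a bounded number of these dimensions remain free on average, however large $N_1$ is. For $d=1$, the expected number of fitted knots that are not training inputs is asymptotically at most $\sqrt{2\pi}\,\tau^{-1}\sum_v|a_v|/\rho(t_v)$, where the $t_v$ are the true knots.

### 5.2 Example

Take one neuron, $f^*(x)=a\,\sigma(w\cdot x)$, where $w$ is the first basis vector. Let the coordinates of $x$ be independent, with an even, continuous, compactly supported density $\rho_1$ such that $\rho_1(0)>0$.

On the $d$ coordinates of the hyperplane, the block of $K$ is $\lambda$ times the block of $G$, where
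$$\lambda=\sqrt{2/\pi}\;\tau\rho_1(0)/|a| .$$
By the Courant–Fischer theorem, $d$ eigenvalues of $G^{-1}K$ are at least $\lambda$. Thus $J_\infty$ dominates a binomial variable with parameters $d$ and $\lambda/(1+\lambda)$. The limit probability that the fit lies in an open activation region is at most $(1+\lambda)^{-d}$.

## 6 Conclusion and Perspectives

The least-squares fit of a ReLU network lies on a lower-dimensional face of the image set with a probability that does not vanish as the sample grows, provided $K\neq0$. The number of dimensions lost is controlled by the curvature of the corners relative to that of the smooth pieces.

The results have three limitations. The architecture is fixed before $n$ tends to infinity. The noise is Gaussian. The statements describe the structure of the fit and make no claim of a smaller prediction risk. It would be interesting to let $p$ grow with $n$, and to find the face reached by gradient descent.

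## Appendix A. Proof of Theorem 1

We translate coordinates so that $\theta^*=0$. The letter $C$ denotes positive constants that do not depend on $n$.

Fix $C_1$ bounding all $|\nabla z_v^\delta|$ for $x\in S$ and $|\theta|\le1$. It is then a Lipschitz constant for every $z_v(x,\cdot)$. We say that $x$ is *$\varrho$-near $v$ at $\theta$* if $|z_v(x,\theta)|\le C_1\varrho$.

For a smooth map $F$, let $\mathfrak m_F$ be the surface measure on the regular part of $\{F=0\}$, divided by $\det(DF\,DF^T)^{1/2}$. We use two families of wall measures.

- For $I\subset\mathcal H$, the measure $\omega^I_\theta$ lives on the inputs where exactly the pre-activations in $I$ vanish. On the part with default gates $\delta$, it equals $\rho\,\mathfrak m_{(z_v^\delta(\cdot,\theta))_{v\in I}}$.
- For $s\in\mathbb R$, the measure $\omega^v_{\theta,s}$ is $\rho\,\mathfrak m_{z_v(\cdot,\theta)-s}$, restricted to the inputs where no other pre-activation vanishes.

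Thus $\omega^v_{\theta,0}=\omega_\theta^{\{v\}}$ and $\omega^v_{0,0}=\omega^v$.

### A.1 Three Lemmas

**Lemma 7.** *Assume (A1).*

1. *For $\theta$ near $0$, (A1) holds at $\theta$. Moreover, $\omega_\theta^I$ has mass at most $C$, and $\mu\{|z_v(x,\theta)|\le\varrho\text{ for all }v\in I\}\le C\varrho^{|I|}$.*
2. *Split $\omega^v_{\theta,s}$ according to the gates of the other neurons. Each piece is the image of a measure on a bounded part of a fixed hyperplane. As $(\theta,s)\to0$, the maps tend to the identity, and the densities stay bounded and converge almost everywhere to that of the corresponding piece of $\omega^v$.*

*Proof.* We claim that there is $\varepsilon_0>0$ with the following property. If $x\in S$, $|\theta|\le\varepsilon_0$ and $\delta$ is compatible with $(x,\theta)$, then any family of vectors $\nabla_xz_v^\delta$ with $|z_v(x,\theta)|\le\varepsilon_0$ has Gram determinant at least $\varepsilon_0$.

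Otherwise, take counterexamples with $\varepsilon_0\to0$, and extract a subsequence along which $x$ converges while $\delta$ and the family are constant. Compatibility is a closed condition, so the limit contradicts (A1). Item 1 follows by splitting according to $\delta$, since the $z_v^\delta$ are affine in $x$ and $S$ is bounded.

For item 2, fix $v$ and the other gates $\delta$. If $\nabla_xz_v^\delta=0$ at $\theta=0$, the claim shows that the piece is zero for small $(\theta,s)$. Otherwise, $\{z_v^\delta(\cdot,\theta)=s\}$ is a graph over $P=\{z_v^\delta(\cdot,0)=0\}$, and this graph tends to $P$.

The pulled-back density is a continuous function, containing the factor $\rho$, times the indicator that the other neurons have the strict signs prescribed by $\delta$. Consider $x\in P\cap S$. The indicator is eventually constant if some sign at $(x,0)$ strictly contradicts $\delta$, or if all the signs strictly agree with $\delta$. In the remaining case, $\delta$ is compatible with $(x,0)$ and $x$ lies on two walls. By (A1), such points form a null subset of $P$. ∎

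For $x\in S$ and $\theta,\theta+h$ near $0$, put
$$\Delta_x(h)=f_{\theta+h}(x)-f_\theta(x),\qquad R_x(h)=\Delta_x(h)-\nabla f_\theta(x)\cdot h .$$
Both functions are $C$-Lipschitz. Let $|h|\le\varrho$. If $x$ is $\varrho$-near no neuron at $\theta$, its gates do not change. Then $R_x$ is $C\varrho$-Lipschitz on this ball, and
$$R_x(h)=\tfrac12h^T\nabla^2f_\theta(x)h+O(|h|^3). \tag{4}$$
If $x$ is $\varrho$-near $v$ only, the prediction equals $f^0+\gamma_v\sigma(z_v)$ on this ball, where $f^0$, $\gamma_v$ and $z_v$ are polynomials. Expanding them gives
$$R_x(h)=\gamma_v\,\psi(z_v,\nu_v\cdot h)+O(|h|^2). \tag{5}$$

**Lemma 8.** *Assume (A1) and (A2), and let $\mathcal R'(\theta)=\mathbb E[g_\theta\nabla f_\theta]$. As $(\theta,h)\to0$,*
$$\mathcal R(\theta+h)-\mathcal R(\theta)-\mathcal R'(\theta)\cdot h=\tfrac12h^THh+o(|h|^2),\qquad \mathcal R'(\theta)=H\theta+o(|\theta|).$$

*Proof.* The first left-hand side equals $\mathbb E[g_\theta R_x(h)+\frac12\Delta_x(h)^2]$. Take $\varrho=|h|$ and use Lemma 7.

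By (4) and dominated convergence, the inputs near no neuron contribute $\frac12h^TAh+o(|h|^2)$. Those near at least two neurons contribute $O(|h|^3)$. By (5) and the coarea formula, the others contribute
$$\sum_v\int ds\int g_\theta\gamma_v\,\psi(s,\nu_v\cdot h)\,d\omega^v_{\theta,s}+O(|h|^3).$$
Substitute $s=|h|s'$ and apply Lemma 7.2. This term becomes
$$\tfrac12\sum_v\int g_0\gamma_v(\nu_v\cdot h)^2\,d\omega^v+o(|h|^2)=\tfrac12h^T(K-K_-)h+o(|h|^2).$$
This proves the first expansion. Comparing it at the base points $0$ and $\theta$, with $|h|=|\theta|$, gives the second. ∎

We need the following form of the Kac–Rice formula (see Azaïs and Wschebor, 2009, for the general theory).

**Lemma 9.** *Let $T$ be a random vector in $\mathbb R^a$ with density $\phi$. Let $F:\mathbb R^a\times\mathbb R^b\to\mathbb R^b$ be smooth, and let $\mathcal A\subset\{F=0\}$ be a Borel set on which $D_TF$ is onto. Then*
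$$\mathbb E\,\#\{u:(T,u)\in\mathcal A\}=\int du\int\mathbf 1_{\mathcal A}\,|\det D_uF|\,\phi\;d\mathfrak m_{F(\cdot,u)} .$$

*Proof.* The zeros of $F$ at which $D_TF$ is onto form a manifold of dimension $a$. Its projections on $\mathbb R^a$ and $\mathbb R^b$ have Jacobians $|\det D_uF|/\mathcal J$ and $\det(D_TF\,D_TF^T)^{1/2}/\mathcal J$, where $\mathcal J=\det(DF\,DF^T)^{1/2}$. Apply the area formula to the first projection and the coarea formula to the second. ∎

### A.2 Proof of Item 1, and First-Order Conditions

By Lemma 8, we can choose $\varepsilon$ so that, for $\theta,\theta+h\in\overline{\mathcal B}$,
$$\mathcal R(\theta+h)-\mathcal R(\theta)-\mathcal R'(\theta)\cdot h\ge|h|^2/C,\qquad|\mathcal R'(\theta)|\ge|\theta|/C. \tag{6}$$

Call an input *stable* if it is $\varepsilon$-near no neuron at $0$. Its signs are then constant and nonzero on $\overline{\mathcal B}$. Let $\mathcal E$ be the set of $X\in S^n$ such that
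$$\sum_{x_i\text{ stable}}\nabla f_0(x_i)\nabla f_0(x_i)^T\succeq nG/2 .$$
For small $\varepsilon$, Lemma 7 and the law of large numbers give $\mathbb P(\mathcal E)\to1$.

The Jacobian of the stable predictions varies by at most $C\varepsilon\sqrt n$ on $\overline{\mathcal B}$. After decreasing $\varepsilon$, its smallest singular value is at least $\sqrt n/C$ on $\mathcal E$, and $\theta\mapsto f_\theta(X)$ is bi-Lipschitz on $\overline{\mathcal B}$.

Almost every point of $\mathbb R^n$ has a unique nearest point in a given compact set. Hence $\hat\theta$ is almost surely unique on $\mathcal E$. By the uniform law of large numbers and (6), $\hat\theta\to0$ in probability.

For $\theta\in\mathcal B$, let $\delta_i$ be the default gates of $x_i$. Let $\mathcal I$ be the set of pairs $(i,v)$ with $z_v(x_i,\theta)=0$, and let $\nu_{i,v}$ be the corresponding normals. There are finitely many possible values of $((\delta_i),\mathcal I)$. For each of them, Lemma 7 shows that
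$$(X,\theta)\mapsto\big(z_v^{\delta_i}(x_i,\theta)\big)_{(i,v)\in\mathcal I}$$
is a submersion at the points where this value occurs. By the parametric Sard theorem, almost surely the normals are linearly independent at every $\theta\in\mathcal B$. In particular $J\le p$.

An induction over the layers shows that, near $\theta$ and at the input $x_i$,
$$|f-f^{\delta_i}|+\sum_{u\in\mathcal H}|z_u-z_u^{\delta_i}|\le C\sum_{v:(i,v)\in\mathcal I}|z_v^{\delta_i}|. \tag{7}$$
Indeed, the neurons with a nonzero pre-activation keep their gates, and the others satisfy $\sigma(z_v)\le|z_v-z_v^{\delta_i}|+|z_v^{\delta_i}|$.

The face of $\theta$ is therefore locally defined by $J(\theta)$ smooth independent equations. On $\mathcal E$, the prediction map embeds it in $\mathbb R^n$. This proves item 1.

Suppose now that $\theta$ is a local minimizer with independent normals, and let $r_i=f_\theta(x_i)-y_i$. By (7), for every $h$,
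$$0\le\sum_ir_i\nabla f_\theta(x_i)\cdot h+C\sum_{\mathcal I}|r_i|\,|\nu_{i,v}\cdot h| .$$
Test this on vectors orthogonal to all the normals, and then on a dual family of the normals. We obtain unique multipliers such that
$$\sum_ir_i\nabla f_\theta(x_i)+\sum_{\mathcal I}m_{i,v}\nu_{i,v}=0,\qquad|m_{i,v}|\le C|r_i|. \tag{8}$$

If no example has two zero pre-activations, (5) gives the exact directional derivative. It is $\sum_{\mathcal I}[c_i\sigma(\nu_{i,v}\cdot h)-m_{i,v}\nu_{i,v}\cdot h]$, with $c_i=r_i\gamma_v$. Its nonnegativity forces
$$0\le m_{i,v}\le c_i. \tag{9}$$

### A.3 An Integral Formula

Let $P_{t,j}$ be the probability that $X\in\mathcal E$, $\hat\theta\in\mathcal B$, $J(\hat\theta)=j$, and the zeros involve exactly $t$ examples. Here $t\le j\le p$. By exchangeability, we may take these examples to be $1,\dots,t$, at the cost of a factor $\binom nt$. We call the other examples the *bulk*. It contains all the stable examples.

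For each such configuration of signs, define the polynomial
$$\Lambda=\tfrac12\sum_i\big(f^{\delta_i}(x_i,\theta)-y_i\big)^2+\sum_{\mathcal I}m_{i,v}\,z_v^{\delta_i}(x_i,\theta).$$
We apply Lemma 9 with $T=(X,Y)$, $u=(\theta,m)$ and $F=\nabla_{(\theta,m)}\Lambda$. The set $\mathcal A$ consists of the zeros of $F$ for which:

- $X\in\mathcal E$ and $\theta\in\mathcal B$;
- the signs are the prescribed ones, and the normals are independent;
- $\theta$ minimizes $\mathcal L$ on $\overline{\mathcal B}$.

By (8) and uniqueness, the count in Lemma 9 is almost surely the indicator of the event under study. Moreover,
$$D_uF=\mathsf M=\begin{pmatrix}\nabla^2\Lambda&\boldsymbol\nu\\ \boldsymbol\nu^T&0\end{pmatrix}.$$

Let $\Phi$ be the Jacobian of the bulk predictions, $\Gamma=\Phi^T\Phi$, and $g=(g_\theta(x_i))_{i>t}$. Put
$$\alpha=\sum_{a\le t}r_a\nabla f_\theta(x_a)+\sum_{\mathcal I}m_{a,v}\nu_{a,v}.$$
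The system $F=0$ is triangular. The wall equations involve only $x_1,\dots,x_t$, and are regular by Lemma 7. The remaining equation is $\Phi^Tr=-\alpha$, where $r$ is the vector of bulk residuals. It is affine in the bulk labels and has full rank on $\mathcal E$. Thus $D_TF$ is onto on $\mathcal A$.

Integrating over the bulk labels has two effects. First, it produces the factor
$$\mathfrak p=\varphi_{\tau^2\Gamma}(\Phi^Tg+\alpha),$$
where $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$. Second, it gives $r$ its conditional Gaussian law, which we realize as
$$r=r^0+\Phi\beta,\qquad r^0=g-\tau\xi,\qquad\beta=-\Gamma^{-1}(\alpha+\Phi^Tr^0). \tag{10}$$
Summing over the configurations of signs, we obtain
$$P_{t,j}=\binom nt\sum_{I_1,\dots,I_t}\int_{\mathcal B}d\theta\int\prod_{a\le t}\omega_\theta^{I_a}(dx_a)\;\mathbb E_{\xi_1,\dots,\xi_t}\int dm\;\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathfrak p\,|\det\mathsf M|\big]. \tag{11}$$
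The sets $I_a$ are nonempty and have total size $j$. The innermost expectation is over independent bulk inputs with law $\mu$ and the bulk noise in (10).

We now bound the integrand. Put $\Xi=1+\sum_{a\le t}|\xi_a|$. By (8), only $|m|\le C\Xi$ contributes, and then $|\alpha|\le C\Xi$. On $\mathcal E$, the eigenvalues of $\Gamma$ lie in $[n/C,Cn]$, so
$$\mathfrak p\le Cn^{-p/2}\exp\Big(-\frac{|\Phi^Tg|^2}{Cn}+\frac{C\Xi^2}n\Big),\qquad|r|\le|r^0|+\frac{C\Xi}{\sqrt n}.$$

It follows that $\|\nabla^2\Lambda\|\le C(n+\sqrt n\,|r^0|+\Xi)$. The determinant of $\mathsf M$ is homogeneous of degree $p-j$ in $\nabla^2\Lambda$, with bounded coefficients. Given inputs in $\mathcal E$, the variable $n^{j-p}\det\mathsf M$ therefore has $L^2$ norm at most $C\Xi^p$.

The vector $\Phi^Tg$ is a sum of $n-t$ bounded independent vectors with mean $\mathcal R'(\theta)$. Hoeffding's inequality and (6) now give
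$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathfrak p\,|\det\mathsf M|\big]\le C\,n^{p/2-j}\,\Xi^p\exp\Big(\frac{C\Xi^2}n-\frac{n|\theta|^2}C\Big). \tag{12}$$

Substitute $\theta=w/\sqrt n$ in (11). The bound (12) shows that $P_{t,j}=O(n^{t-j})$, so only $t=j$ matters. For $t=j$, it provides an integrable majorant. By Lemma 7.2 and dominated convergence, it remains to find the pointwise limit of the integrand.

### A.4 Proof of Item 2

Fix $w$, $\xi_1,\dots,\xi_j$ and $m$, and let $\theta=w/\sqrt n$. Let the $j$ wall inputs converge to points that each lie on exactly one wall. Their marks $\zeta_a^n=(\nu_a,c_a,m_a)$ converge to limits $\zeta_a$.

By (9), and after discarding a null set of $m$, we may assume that $0<m_a<c_a$ in the limit. Constants in this section may depend on these fixed data.

**The smooth factors.** By Lemma 8 and the central limit theorem, $\Phi^Tg/\sqrt n$ converges in law to $\mathcal N(Hw,\Sigma)$, where $\Sigma=\mathbb E[g_0^2\nabla f_0\nabla f_0^T]$. Also $\Gamma/n\to G$ in probability. Thus $\beta=O_P(n^{-1/2})$, and the law of large numbers gives $\nabla^2\Lambda/n\to A$.

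By the Schur complement formula,
$$n^{j-p}|\det\mathsf M|\to D(\boldsymbol\nu)\quad\text{in probability}.$$
If the limit normals are dependent, this limit is zero, and so is the limit of the integrand. We therefore assume that they are independent.

The factor $n^{p/2}\mathfrak p$ is bounded on $\mathcal E$. It converges in law to a variable with mean $\varphi_{\tau^2G+\Sigma}(Hw)$.

**The increments of the loss.** Write $R_i=R_{x_i}$ and $\Delta_i=\Delta_{x_i}$. The equation in (8), together with (5) for the wall examples, gives
$$\mathcal L(\theta+h)-\mathcal L(\theta)=\sum_{a\le j}\Psi_{\zeta_a^n}(h)+\sum_{i>j}\big(r_iR_i(h)+\tfrac12\Delta_i(h)^2\big)+O(|h|^2). \tag{13}$$
We must decide whether this is nonnegative for all $h$ with $\theta+h\in\overline{\mathcal B}$. Fix $M>1$.

**The range $|h|\ge M/n$.** The functions $\ell_i=r_i^0R_i+\frac12\Delta_i^2$ are independent and identically distributed. By (6), $\mathbb E\ell_i(h)\ge|h|^2/C$.

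On $\{|h|\le\varrho\}$, the function $\ell_i$ vanishes at $0$ and has Lipschitz constant
$$C(1+|\xi_i|)\big(\varrho+\mathbf 1\{x_i\text{ is }\varrho\text{-near some neuron}\}\big).$$
The second moment of this constant is at most $C\varrho$. We use the maximal inequality for classes that are Lipschitz in a finite-dimensional parameter (van der Vaart, 1998, Example 19.7 and Corollary 19.35). It bounds the expected supremum of the centered sum by $C\sqrt n\,\varrho$ times the $L^2$ norm of the Lipschitz constant. Hence
$$\mathbb E\sup_{|h|\le\varrho}\Big|\sum_{i>j}(\ell_i-\mathbb E\ell_i)(h)\Big|\le C\sqrt n\,\varrho^{3/2}.$$
Apply Markov's inequality on the dyadic shells with radii $\varrho=2^lM/n$. Outside an event of probability at most $C\sum_l(2^lM)^{-1/2}\le CM^{-1/2}$, we have $\sum_i\ell_i(h)\ge n|h|^2/C$ throughout the range.

We must also replace $r^0$ by $r$. We have $\mathbb E\sum_i\sup_{|h|\le\varrho}|R_i(h)|\le Cn\varrho^2$, and there are $O(\log n)$ shells. The replacement therefore changes the sum by $O_P(n^{-1/2}\log n)\,n|h|^2$, uniformly in the range.

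Since $\Psi_{\zeta_a^n}\ge0$ for large $n$, the increment (13) is positive in this range with probability at least $1-CM^{-1/2}-o(1)$.

**The range $h=u/n$, $|u|\le M$.** The number of bulk inputs that are $(M/n)$-near a neuron is bounded in probability. With probability tending to $1$, none is near two neurons. For an input near $v$, put
$$(s_i,\nu_i,c_i)=\big(nz_v(x_i,\theta),\ \nu_v(x_i,\theta),\ r_i^0\gamma_v(x_i,\theta)\big).$$
By (4), (5), (13) and the law of large numbers, uniformly on $|u|\le M$,
$$n\big[\mathcal L(\theta+\tfrac un)-\mathcal L(\theta)\big]=\sum_{a\le j}\Psi_{\zeta_a^n}(u)+\tfrac12u^TAu+\sum_{i\text{ near}}(c_i+o_P(1))\,\psi(s_i,\nu_i\cdot u)+o_P(1)|u|^2. \tag{14}$$

The coarea formula and Lemma 7.2 show that the intensity of the points $(s_i,\nu_i,c_i)$ converges to $ds\otimes\eta$ on $\{|s|\le C_1M\}$. These points come from independent examples, so they converge in law to the restriction of $\Pi$.

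The limit is independent of the Gaussian limit of $\Phi^Tg/\sqrt n$. Indeed, given the near examples, the other inputs are independent, with law $\mu$ conditioned on an event of probability $1-O(1/n)$. They satisfy the same central limit theorem.

On $0<|u|\le1/M$, the expression (14) is positive with probability at least $1-C/M-o(1)$. This is because the sum over near examples vanishes there unless some $|s_i|\le C_1/M$.

On the annulus $1/M\le|u|\le M$, the minimum of (14) converges in law, jointly with the other factors, to
$$Y_M=\min_{1/M\le|u|\le M}\Big(Q+\sum_a\Psi_{\zeta_a}\Big)(u).$$

We check that $\mathbb P(Y_M=0)=0$. Condition on the offsets and inputs of the finitely many relevant Poisson points. The vector of their residuals $g_0-\tau\xi$ has a density. As a function of this vector, $Y_M$ is concave and is positive at the origin. It therefore vanishes at most once on each ray, and its zero set is null.

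Finally, $\mathbb P(Y_M\ge0)$ decreases to $q(\zeta_1,\dots,\zeta_j)$ as $M\to\infty$.

**Conclusion.** The bounds of Section A.3 give uniform integrability. Letting $n\to\infty$ and then $M\to\infty$, we obtain
$$n^{j-p/2}\,\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathfrak p\,|\det\mathsf M|\big]\longrightarrow\varphi_{\tau^2G+\Sigma}(Hw)\,D(\boldsymbol\nu)\,q(\zeta_1,\dots,\zeta_j).$$
In (11), we have $\binom nj\sim n^j/j!$ and $d\theta=n^{-p/2}dw$, so the powers of $n$ cancel. The integral over $w$ equals $1/\det H$. The remaining integrations produce $\kappa^{\otimes j}$.

This proves (2). Since $\sum_{t,j}P_{t,j}\to1$, we also have $\sum_j\pi_j=1$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 2

We use two identities, valid for any positive definite $p\times p$ matrix $M$:
$$\det M\,\det(\boldsymbol\nu^TM^{-1}\boldsymbol\nu)=\det(\boldsymbol\nu^T\boldsymbol\nu)\,\det(M|_{\boldsymbol\nu^\perp}), \tag{15}$$
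$$\frac1{j!}\int\det(\boldsymbol\nu^TM^{-1}\boldsymbol\nu)\,d\kappa^{\otimes j}=e_j(M^{-1}K). \tag{16}$$
Here $M|_U$ is the restriction of the quadratic form to $U$, in an orthonormal basis.

Identity (15) is the Schur complement formula in a basis adapted to the span of $\boldsymbol\nu$. For (16), the Cauchy–Binet formula writes the integrand as the sum of the squared $j\times j$ minors of $M^{-1/2}\boldsymbol\nu$. By Andréief's identity, each squared minor integrates to $j!$ times the corresponding principal minor of $M^{-1/2}KM^{-1/2}$.

**Item 1.** By (16), $\pi_j=0$ for $j>k$. For $j\le k$,
$$\pi_j=\frac{\det A}{\det H}\,e_j(A^{-1}K)\,\bar q_j,\qquad\bar q_j=\frac{\int Dq\,d\kappa^{\otimes j}}{\int D\,d\kappa^{\otimes j}}. \tag{17}$$
Since $\mathbb P(Z=j)=e_j(A^{-1}K)/\det(I+A^{-1}K)$, we must show that $\bar q_j\le\bar q_{j+1}$ for $j<k$.

We use the following result of Borcea et al. (2009, Proposition 3.5 and Theorem 4.19). Let a random subset of a finite set have probabilities proportional to the principal minors of a positive semidefinite matrix. Then its law given size $j+1$ stochastically dominates, for inclusion, its law given size $j$, whenever both sizes have positive probability.

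The measure $\kappa$ is finite. Draw $\zeta_1,\dots,\zeta_N$ independently from its normalization. For $I\subset\{1,\dots,N\}$, let $D_I$ and $q_I$ be the values of $D$ and $q$ on $(\zeta_a)_{a\in I}$.

The numbers $D_I/\det A$ are the principal minors of a Gram matrix. The function $q_I$ is increasing in $I$, because each $\Psi_\zeta$ is nonnegative. Therefore
$$\Big(\sum_{|I|=j}D_Iq_I\Big)\Big(\sum_{|I|=j+1}D_I\Big)\le\Big(\sum_{|I|=j+1}D_Iq_I\Big)\Big(\sum_{|I|=j}D_I\Big).$$
This also holds, trivially, when one of the two sizes has zero mass.

Divide by $\binom Nj\binom N{j+1}$ and let $N\to\infty$. The law of large numbers for U-statistics with bounded kernels gives $\bar q_j\le\bar q_{j+1}$. A nondecreasing likelihood ratio implies stochastic domination.

**Item 2.** Fix $l$ marks with independent normals $\boldsymbol\nu^0$. Let $U$ be their orthogonal complement and $P_U$ the projection on it.

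The smaller slice $\theta^*+U$ also satisfies (A1) and (A2). Its matrices are the restrictions to $U$, its normals are the $P_U\nu$, and its limit field is $Q|_U$. Denote its functions $D$ and $q$ by $D_U$ and $q_U$. Since the limit law of Theorem 1 has total mass one on this slice,
$$\sum_{i\ge0}\frac1{i!}\int D_U(P_U\boldsymbol\nu')\,q_U(\zeta'_1,\dots,\zeta'_i)\,d\kappa^{\otimes i}=\det(H|_U). \tag{18}$$
This identity is trivial when $U=\{0\}$.

By (15) and the factorization of Gram determinants,
$$D(\boldsymbol\nu^0,\boldsymbol\nu')=\det(\boldsymbol\nu^{0T}\boldsymbol\nu^0)\,D_U(P_U\boldsymbol\nu').$$
The functions $\Psi$ of the $l$ fixed marks vanish on $U$. Nonnegativity on $\mathbb R^p$ implies nonnegativity on $U$, so $q(\zeta^0,\zeta')\le q_U(\zeta')$.

Insert these two facts in (2), and use (18), (15) and (16):
$$\sum_j\binom jl\pi_j\le\frac1{l!\,\det H}\int\det(\boldsymbol\nu^{0T}\boldsymbol\nu^0)\,\det(H|_U)\,d\kappa^{\otimes l}=e_l(H^{-1}K).$$
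Dependent normals contribute zero to both sides. ∎

### B.2 Proof of Corollary 4

Let $K^{(v)}$ be the $v$-th term of (1). Order the hidden neurons layer by layer, and put $G^{(v)}=G+\sum_{u<v}K^{(u)}$.

For $u<v$, the pre-activation $z_u$ does not depend on the parameters entering $v$. The corresponding diagonal block of $G^{(v)}$ is therefore $G_v$. By the Courant–Fischer theorem, restricting a pair of forms to a subspace cannot increase their ordered generalized eigenvalues. Hence
$$\frac{\det(G^{(v)}+K^{(v)})}{\det G^{(v)}}\ge\det(I+G_v^{-1}K_v).$$
The product of the left-hand sides telescopes to $\det(I+G^{-1}K)$. Corollary 3 concludes the proof. ∎

### B.3 Proof of Theorem 5

Write $e_j=e_j(G^{-1}K)$. For $j\le k$, it is a positive constant times $\tau^j$. By (17), $\pi_j=e_j\bar q_j$, and Appendix B.1 gives
$$\pi_0=\bar q_0\le\bar q_j\le\bar q_k\le\min(1,1/e_k). \tag{19}$$
As $\tau\to0$, we have $\pi_0\ge1-\sum_{j\ge1}e_j\to1$ and $\det(I+G^{-1}K)\to1$. This proves item 1.

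For item 2, we may assume $k\ge1$. The inequalities (19) give $\pi_j\le C\tau^{j-k}$. They also reduce the lower bound to proving $\pi_0\ge\tau^{-k-o(1)}$.

Divide $c$, $m$ and $Q$ by $\tau$. Then $\eta$ and $\kappa$ no longer depend on $\tau$, the quadratic term of $Q$ becomes $u^TGu/(2\tau)$, and (2) acquires a factor $\tau^j$. Let $P$ be the orthogonal projection on the range of $K$. For $\eta$-almost every mark with $c\ne0$, the normal lies in this range.

Choose $k$ points of the support of $\eta$ with $c>1$ and with independent normals. Take small disjoint neighborhoods $O_1,\dots,O_k$ of these points in the support, contained in $\{c>1\}$. There is $b>0$ such that $\max_l|\nu_l\cdot u|\ge b|Pu|$ for every $u$ and every choice of one mark in each $O_l$.

Given $\zeta_1,\dots,\zeta_j$, put $N=1+\lceil 2C_1b^{-1}\sum_ac_a\rceil$. We modify $\Pi$ in two ways.

- Delete all the points with $c<0$ and $|s|\le2C_1/b$.
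- Add $N$ independent points, drawn from the normalized intensity, to each of the $2k$ sets $(0,1)\times O_l$ and $(-1,0)\times O_l$.

Let $Q'$ be the resulting field. If $|Pu|\le2/b$, no negative term contributes, so $Q'(u)\ge0$. If $|Pu|\ge2/b$, then
$$Q'(u)-Q(u)\ge N(b|Pu|-1)\ge\tfrac12Nb|Pu|\ge\sum_a\Psi_{\zeta_a}(u).$$
Consequently, $q(\zeta_1,\dots,\zeta_j)\le\mathbb P(Q'\ge0\text{ on }\mathbb R^p)$.

The modified process has a density with respect to the law of $\Pi$. The deletion contributes a bounded factor. Each addition contributes $T(T-1)\cdots(T-N+1)/\eta(O_l)^N$, where $T$ is the number of points in the set concerned.

A Poisson variable of mean $\vartheta$ has $m$-th moment at most $(\vartheta+m)^m$. For any integer $\iota\ge2$, the density therefore has $L^\iota$ norm at most $(C\iota N)^{2kN}$. Since $\mathbb P(Q\ge0\text{ on }\mathbb R^p)=\pi_0$, Hölder's inequality gives
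$$q(\zeta_1,\dots,\zeta_j)\le(C\iota N)^{2kN}\,\pi_0^{1-1/\iota}.$$

The prefactor does not depend on $\tau$. It is integrable for $\kappa^{\otimes j}$, because $c$ has Gaussian tails. Summing (2) over $j\le k$ yields $1\le C_\iota\,\tau^k\pi_0^{1-1/\iota}$ for $\tau\ge1$. Since $\iota$ is arbitrary, $\pi_0\ge\tau^{-k-o(1)}$. ∎

## Appendix C. Proof of Theorem 6

A directional derivative of $f_\theta$ along the slice has the form $\ell_0+\sum_v\mathbf 1\{z_v>0\}\,\ell_v(x)$, where $\ell_0$ is a constant and the $\ell_v$ are affine. Since $a_v\ne0$, directions correspond bijectively to such families.

Suppose that this function vanishes $\mu$-almost everywhere. By (A1), the wall of $v$ contains a point of $\{\rho>0\}$ that lies on no other wall. Comparing the two sides of the wall near this point gives $\ell_v=0$. It follows that $\ell_0=0$ as well. Thus $G\succ0$, and (A2) holds.

We have $\nu_v=\tilde x_v$ on the coordinates of the hyperplane of $v$, and $\gamma_v=a_v$. By (1), $K$ vanishes on the $N_1+1$ output coordinates. On the hidden coordinates it is the block diagonal matrix $K_h$ with blocks $\tau|a_v|M_v/\sqrt{2\pi}$.

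Each $M_v$ is positive definite, since $\rho$ is positive on a relatively open part of the wall. Hence $k=N_1d$. As $J_\infty\le k$, the lower bound in (3) follows.

Let $G_h$ be the hidden block of $G$, and let $\widehat G\preceq G_h$ be the Schur complement of the output block. The nonzero $\lambda_i$ are the eigenvalues of $\widehat G^{-1}K_h$. By Corollary 3,
$$\mathbb E[p-J_\infty]-(N_1+1)\le\sum_{\lambda_i>0}\frac1{1+\lambda_i}\le\operatorname{tr}(K_h^{-1}\widehat G)\le\operatorname{tr}(K_h^{-1}G_h).$$
The $v$-th diagonal block of $G_h$ is $a_v^2\,\mathbb E[\mathbf 1\{z_v>0\}\tilde x_v\tilde x_v^T]$. The last trace therefore equals $\sqrt{2\pi}\,\tau^{-1}\sum_v|a_v|\chi_v$, which proves (3).

Almost surely, no hyperplane contains more than $d$ training inputs. The number of fitted hyperplanes containing fewer than $d$ inputs is thus at most $N_1d-J(\hat\theta)$. This variable is bounded, so its mean converges to $\mathbb E[p-J_\infty]-(N_1+1)$. ∎

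## References

- D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014.
- J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- J. Bona-Pellissier, F. Malgouyres, and F. Bachoc. Geometry-induced regularization in deep ReLU neural networks. arXiv:2402.08269, 2024.
- J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22(2), 2009.
- A. Dembo, J. Ding, and F. Gao. Persistence of iterated partial sums. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49(3), 2013.
- J. A. Duersch, T. A. Catanach, A. Safonov, and J. Wendt. Curvature in the looking-glass: optimal methods to exploit curvature of expectation in the loss landscape. arXiv:2411.16914, 2024.
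- T. Ergen and M. Pilanci. Convex geometry and duality of over-parameterized neural networks. *Journal of Machine Learning Research*, 22, 2021.
- P. I. Feder. On asymptotic distribution theory in segmented regression problems: identified case. *Annals of Statistics*, 3(1), 1975.
- E. Grigsby, K. Lindsey, and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.
- E. Grigsby, K. Lindsey, R. Meyerhoff, and C. Wu. Functional dimension of feedforward ReLU neural networks. *Advances in Mathematics*, 482, 2025.
- D. J. Hudson. Fitting segmented curves whose join points have to be estimated. *Journal of the American Statistical Association*, 61, 1966.
- T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. *ICML*, 2018.
- A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*, 2020.
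- M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
- G. M. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Communications in Mathematical Physics*, 205, 1999.
- A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
- Ya. G. Sinai. Distribution of some functionals of the integral of a random walk. *Theoretical and Mathematical Physics*, 90, 1992.
- R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 40(2), 2012.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
- F. Williams, M. Trager, D. Panozzo, C. Silva, D. Zorin, and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.
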